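# Bisimulation Quotients of Interleaved Interval MDPs: The Growth Exponent Is Computable in the Cooperative Case but Not in the Competitive One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation minimisation of interval MDPs is expected to pay off on systems built from many identical parts. We ask whether this pay-off can be predicted for the simplest such systems: $N$ copies of an $n$-state component, interleaved without communication and labelled by the union of their labels. The size of the quotient is eventually a polynomial in $N$, and symmetry bounds its degree by $n-1$. For the cooperative bisimulation we compute the degree, and a description of all the quotients, in time exponential in $n$. For the competitive bisimulations we prove that no algorithm can tell degree at most $5$ from degree $n-O(\log n)$. This holds even if every action has at most two successors and all uncertainty comes from a single interval $[0,u]$. The endpoint $0$ is essential: if uncertainty cannot switch a transition off, the degree is computable in the competitive case too.

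## 1 Introduction

In an interval Markov decision process (IMDP), a *scheduler* picks an action, and *nature* then picks its transition probabilities within given intervals. Hashemi, Hatefi and Krčál [7] introduced bisimulations that shrink such models before PCTL model checking. Their *cooperative* bisimulation serves verification, where scheduler and nature pursue the same aim. Their *competitive* bisimulations serve control synthesis and parameter synthesis, where the two are opponents.

The case for these reductions rests on replicated systems. In the motivating example of [7], $N$ interleaved sensors have the same interval for their loss probability, and $2^N$ states shrink to $N+1$. However, the algorithms of [7] take the composed model as input, so they have to be rerun for each $N$. A systematic study of composition is left open there. The natural improvement would be to analyse the component once and learn how the quotient behaves for all $N$.

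**Our contribution** We show how far this improvement is possible. Let $q(N)$ be the number of bisimulation classes in the interleaving of $N$ copies of an $n$-state component, where a global state carries the union of the local labels.

1. For large $N$, the function $q$ is a polynomial. We call its degree $\gamma\le n-1$ the *growth exponent* (Theorem 1).
2. For the cooperative bisimulation, one computable list of linear functions describes the classes for all $N$ and yields $\gamma$. The same holds for the competitive bisimulations if nature cannot change the set of successors of an action (Theorem 2).
3. For the competitive bisimulations in general, $\gamma$ is uncomputable. It is undecidable whether $\gamma\le5$ or $\gamma\ge n-O(\log n)$, even when one of the two is promised (Theorem 3 and Corollary 2).

The third item is the main result. No algorithm can distinguish a massive reduction from one whose exponent is barely better than that of symmetry reduction. This happens under the conditions that [7] identifies as favourable: branching two and a single source of uncertainty.

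**Example 1.1.** The following component shows why competition makes a difference. Its states $s,t,g,h$ are labelled $\{x\},\{x\},\{y\},\{x,y\}$, respectively. The states $g$ and $h$ are absorbing. The only action of $s$ moves to $g$ with a probability in $[0,\frac12]$ and otherwise stays in $s$. The state $t$ behaves likewise, with $h$ in place of $g$. Clearly $s$ and $t$ are not bisimilar.

Now take two copies. Up to symmetry, $(s,s)$ can be left only for $(g,s)$, and $(t,t)$ only for $(h,t)$. Both targets have the label $\{x,y\}$. In either target the scheduler can run the absorbed copy, and nothing changes. Running the other copy offers nature this same outcome and some more, so in the competitive reading that action is redundant. Hence $(g,s)$ and $(h,t)$ behave like absorbing states, and $(s,s)$ is competitively bisimilar to $(t,t)$. Cooperatively they differ, since only $(s,s)$ can reach the label $\{y\}$.

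Thus one copy can in effect disable an action of another, although they never communicate. We build a counter machine from this effect.

**Related work** For an explicitly given IMDP, the cooperative bisimulation problem is coNP-complete [8], and a polynomial-time algorithm for the competitive setting is given in [10]. The cooperative bisimulation is a congruence for interleaving [9]. These results do not address the dependence on $N$. The competitive definitions descend from alternating bisimulation [1], and symmetry reduction of probabilistic models is studied in [15].

The closest work concerns basic parallel processes, which are interleaved processes that may also spawn others. Their bisimilarity is decidable [4], also in probabilistic versions [3]. Jančar [12] described it by linear "distance to disabling" functions. Theorem 2 adapts his method to IMDPs, and Theorem 3 shows that it has no effective counterpart under competition. Hüttel's undecidability results [11] concern equivalences other than bisimilarity and use spawning. The Hilbert polynomial argument in Theorem 1 is Khovanskii's [14].

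Verification for all $N$ is undecidable for communicating processes [2], whereas our components are independent. Our intermediate model uses the conjunctive guards of Emerson and Kahlon [6], who proved computable cutoffs for such systems and next-free temporal properties. The reduction also uses Defender's forcing [13] and the idea of restarting a lossy counter machine [16].

**Structure of the paper** Section 2 fixes the definitions, and Section 3 establishes polynomial growth. Section 4 treats the computable cases. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

We write $\Delta(X)$ for the finitely supported probability distributions over a set $X$.

### 2.1 Interval Markov decision processes

An IMDP is a tuple $(S,A,AP,L,I)$ with finite sets $S$, $A$ and $AP$ of states, actions and atomic propositions, and a labelling $L\colon S\to2^{AP}$. Each $I(s,a,s')\subseteq[0,1]$ is a closed interval with rational endpoints. The polytope
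$$\mathcal E^{s,a}=\{\mu\in\Delta(S)\mid \mu(s')\in I(s,a,s')\text{ for all }s'\}$$
of feasible distributions must be non-empty. When we list fewer than $|A|$ actions for a state, the list is padded by repetition.

We write $s\to s'$ if some feasible distribution of $s$ gives $s'$ positive probability. The IMDP is *graph-preserving* if, for all $s$ and $a$, the distributions in $\mathcal E^{s,a}$ have a common support. This holds, for instance, if $[0,0]$ is the only interval containing $0$.

### 2.2 Probabilistic bisimulations

A *family* over $X$ is a finite non-empty set of non-empty polytopes in $\Delta(X)$. The family of a state is $\mathcal F(s)=\{\mathcal E^{s,a}\mid a\in A\}$. A map $h\colon X\to Y$ pushes distributions forward, and so sends a family $F$ over $X$ to a family $hF$ over $Y$. A *mixture* of $F$ is a Minkowski sum $\sum_{P\in F}\rho(P)P$ with $\rho\in\Delta(F)$.

**Definition 1.** We consider three meanings of $F\approx G$.

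- $(\forall)$: The sets $\bigcup F$ and $\bigcup G$ have the same convex hull.
- $(\exists\sigma\forall)$: Every member of either family contains a mixture of the other family.
- $(\exists\pi\forall)$: A convex set meets all members of $F$ if and only if it meets all members of $G$.

In each case, an equivalence $R$ on $S$ with class map $h_R\colon S\to S/R$ is a *bisimulation* if $(s,t)\in R$ implies $L(s)=L(t)$ and $h_R\mathcal F(s)\approx h_R\mathcal F(t)$. The first notion is *cooperative*, and the other two are *competitive*.

These are Definitions 3–5 of [7] in geometric form. For $(\exists\sigma\forall)$, it suffices to answer deterministic choices of the scheduler, because answers can be mixed. For $(\exists\pi\forall)$, a convex set meets all members of a family exactly when it contains the convex hull of some choice of nature. The two competitive notions are stated to coincide in [7]. We do not use this, and prove each result for both.

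Each $\approx$ is an equivalence. For $(\exists\sigma\forall)$, this is because a mixture of mixtures is a mixture. Each is also decidable for rational polytopes, being expressible in the first-order theory of the reals.

**Lemma 1.** All three notions satisfy:

- (P1) If $F\approx G$ and $F'\approx G'$, then $F\cup F'\approx G\cup G'$.
- (P2) If $F\approx G$, then $hF\approx hG$ for every map $h$.

The competitive notions also satisfy:

- (P3) If the polytope $Q$ contains a member of $F$, then $F\cup\{Q\}\approx F$.
- (P4) If $F\approx G$ and some member of $F$ lies in $\Delta(U)$, then some member of $G$ does.

*Proof.* (P1) and (P3) are immediate. (P2) holds because pushing forward is linear: it commutes with convex hulls and mixtures, and preimages of convex sets are convex. For (P4) under $(\exists\sigma\forall)$, if a mixture lies in $\Delta(U)$, then so does each member with positive weight. Under $(\exists\pi\forall)$, use the convex set $\{\mu\mid\mu(U)<1\}$. ∎

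Since $\approx$ is transitive, the bisimulation condition need only be checked on pairs that generate $R$. With (P2), this shows that there is a coarsest bisimulation. We denote it by $\sim$.

### 2.3 Networks of identical components

Fix an IMDP $\mathfrak C$ with $n$ states, called the *component*. The *network* $\mathfrak C^N$ has state set $S^N$, and $(s_1,\dots,s_N)$ is labelled $\bigcup_iL(s_i)$. Its action $(i,a)$ changes only the $i$-th coordinate, according to the intervals $I(s_i,a,\cdot)$. We put $q(N)=|S^N/{\sim}|$.

A *marking* $m$ is a non-empty multiset over $S$, written additively. It has $m(p)$ *tokens* on $p$, size $|m|$ and support $\operatorname{supp}m$. For example, $Ns$ consists of $N$ tokens on $s$.

Every state of $\mathfrak C^N$ determines a marking $m$ of size $N$. The label of the state depends only on $m$. So does the image of its family over markings, which is
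$$\mathcal F(m)=\bigcup_{p\in\operatorname{supp}m}\iota_{m,p}\,\mathcal F(p),\qquad\text{where }\iota_{m,p}(p')=m-p+p'.$$
States with the same marking are therefore bisimilar. From now on we regard $\sim$ as a relation between markings of equal size. In particular,
$$q(N)\le\binom{N+n-1}{n-1},$$
which is the bound achieved by symmetry reduction.

## 3 Growth of the Quotient

In this section, $\sim$ is any of the three bisimilarities.

**Theorem 1.** For every component, $q(N)$ agrees for all large $N$ with a polynomial of some degree $\gamma\le n-1$. The pairs $(\mathfrak C,c)$ with $\gamma\le c$ are recursively enumerable.

The proof rests on a congruence property, which for $(\forall)$ appears in [9].

**Proposition 1.** If $m\sim m'$, then $m+p\sim m'+p$ for all $p\in S$.

*Proof.* Let $R$ be the equivalence generated by all such pairs $(m+p,m'+p)$ of a given size. The labels in each pair agree. The family $\mathcal F(m+p)$ is the union of two parts: the image of $\mathcal F(m)$ under $x\mapsto x+p$, and the image of $\mathcal F(p)$ under $p'\mapsto m+p'$. The same holds for $m'$.

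The $R$-class of $x+p$ depends only on the $\sim$-class of $x$. By (P2), the first parts are equivalent after applying $h_R$. The second parts become equal, because $(m+p',m'+p')\in R$ for all $p'$. By (P1), $R$ is a bisimulation. ∎

*Proof of Theorem 1.* In the ring $K=\mathbb Q[y_p:p\in S]$, let $J$ be the linear span of the binomials $y^m-y^{m'}$ with $m\sim m'$. By Proposition 1, $J$ is a homogeneous ideal. The degree-$N$ part of $K/J$ has dimension $q(N)$. For every homogeneous ideal this dimension is eventually a polynomial in $N$, the Hilbert polynomial, which can be computed from generators [5, Ch. 9]. The bound on the degree follows from symmetry reduction.

Let $J_r$ be the ideal generated by those of the binomials that have degree at most $r$. They can be computed from $\mathfrak C^1,\dots,\mathfrak C^r$. We have $J_r\subseteq J$, with equality for large $r$ by Hilbert's basis theorem. Hence $\gamma\le c$ if and only if the Hilbert polynomial of some $K/J_r$ has degree at most $c$. ∎

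## 4 Cooperative Resolution of Non-determinism

For $T\subseteq S$, let $d_T(p)$ be the length of a shortest $\to$-path from $p$ to $T$, or $\infty$ if there is none. For a marking, put
$$d_T(m)=\sum_{p\in\operatorname{supp}m}m(p)\,d_T(p).$$
This is the length of a shortest path from $m$ to a marking supported in $T$. For a collection $\mathcal T$ of subsets of $S$ and a non-empty $X\subseteq S$, let $\mathcal T_X$ consist of those $T\in\mathcal T$ for which $d_T$ is finite on $X$.

**Theorem 2.** Suppose that $\sim$ is cooperative, or that it is competitive and $\mathfrak C$ is graph-preserving. One can compute $\mathcal T\subseteq2^S$ such that, for all markings of equal size,
$$m\sim m'\iff d_T(m)=d_T(m')\text{ for all }T\in\mathcal T.\tag{1}$$
Moreover, $\gamma$ is the maximum, over non-empty $X\subseteq S$, of the affine dimension of
$$V_X=\{(d_T(p))_{T\in\mathcal T_X}\mid p\in X\}.$$
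In the cooperative case, $\mathcal T$ and $\gamma$ are computed in time $2^{O(n)}\cdot|\mathfrak C|^{O(1)}$.

**Example 4.1.** The sensor of [7] has two states, *succ* and *fail*, which we label by their names. If a message can get through, then $d_{\{succ\}}$ counts the failed sensors. This one function accounts for the $N+1$ classes.

To describe the algorithm, fix $\mathcal T$ and a non-empty $X\subseteq S$. Let $S_X\supseteq X$ be the set of states at which all $d_T$ with $T\in\mathcal T_X$ are finite. For $p\in S_X$, let $D_X(p)$ be the image of $\mathcal F(p)$ under
$$p'\mapsto\big(d_T(p')-d_T(p)\big)_{T\in\mathcal T_X}.$$
Thus $D_X(p)$ records how the actions of $p$ change the distances, where a change may be $\infty$. For non-empty $Y\subseteq S_X$, put $D_X(Y)=\bigcup_{p\in Y}D_X(p)$. Finally, let
$$\operatorname{cl}(X)=\{p\in S_X\mid D_X(X)\cup D_X(p)\approx D_X(X)\}.$$
This set contains $X$. For non-empty $Y\subseteq S_X$ we have
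$$Y\subseteq\operatorname{cl}(X)\iff D_X(X)\cup D_X(Y)\approx D_X(X).\tag{2}$$
Both directions follow from (P1). For the one from right to left, add $D_X(p)$ with $p\in Y$ to both sides.

**Algorithm 1.**

1. Start with $\mathcal T=\{\{p\in S\mid x\notin L(p)\}\mid x\in AP\}$.
2. Compute $\operatorname{cl}(X)$ for every non-empty $X\subseteq S$, and then add all these sets to $\mathcal T$.
3. Repeat step 2 until $\mathcal T$ no longer changes.

**Proposition 2.** Under the assumption of Theorem 2, the output of Algorithm 1 satisfies (1).

*Proof.* We first show that bisimilar markings have edges into the same classes. Let $F\approx G$ be their families over the classes, and let $U$ be the union of the supports occurring in $F$. We claim that every $Q\in G$ lies in $\Delta(U)$. For $(\forall)$ this is clear. In both competitive cases $Q$ meets $\Delta(U)$ by Definition 1. All points of $Q$ have the same support, so $Q\subseteq\Delta(U)$. The claim and its symmetric version give the assertion.

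Call $T$ *visible* if the property $\operatorname{supp}m\subseteq T$ is invariant under $\sim$. By the previous paragraph, paths can be matched step by step. So $d_T$ is invariant under $\sim$ whenever $T$ is visible.

For the implication from left to right, we show that all sets in $\mathcal T$ are visible. The initial sets are. Suppose the current sets are visible, and let $m\sim m'$ with $\operatorname{supp}m\subseteq\operatorname{cl}(X)$. Then $d_T(m')=d_T(m)<\infty$ for $T\in\mathcal T_X$, so $\operatorname{supp}m'\subseteq S_X$. The map
$$x\mapsto\big(d_T(x)-d_T(m)\big)_{T\in\mathcal T_X}$$
is constant on $\sim$-classes. It sends $\mathcal F(m)$ to $D_X(\operatorname{supp}m)$ and $\mathcal F(m')$ to $D_X(\operatorname{supp}m')$. These two families are equivalent by (P2). Now (P1) and (2) give $\operatorname{supp}m'\subseteq\operatorname{cl}(X)$.

For the converse, let $R$ be the relation on the right of (1). Take $(m,m')\in R$ with supports $X$ and $X'$. The labels agree because of step 1. Also $\mathcal T_X=\mathcal T_{X'}$, so $S_X=S_{X'}$ and $D_X=D_{X'}$.

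Since $\operatorname{cl}(X)\in\mathcal T$ and $d_{\operatorname{cl}(X)}(m)=0$, we get $X'\subseteq\operatorname{cl}(X)$. Symmetrically, $X\subseteq\operatorname{cl}(X')$. By (2),
$$D_X(X)\approx D_X(X\cup X')\approx D_X(X').$$
Infinite distances stay infinite along edges. Hence the $R$-class of a successor of $m$ or $m'$ is determined, in the same way for both, by the changes of the distances in $\mathcal T_X$. By (P2), $h_R\mathcal F(m)\approx h_R\mathcal F(m')$. So $R$ is a bisimulation. ∎

*Proof of Theorem 2.* It remains to determine $\gamma$. By (1), the class of a marking of size $N$ with support exactly $X$ is given by the corresponding sum of $N$ vectors from $V_X$. Let $r$ be the affine dimension of $V_X$. These sums are determined by $r$ of their coordinates, which are integers of magnitude $O(N)$. So there are $O(N^r)$ sums. Varying the multiplicities of $r+1$ affinely independent vectors gives $\Omega(N^r)$ sums. Finally, $q(N)$ lies between the maximum and the sum of these counts over all $X$. ∎

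**Complexity** Step 2 is executed at most $2^n+1$ times, with at most $n2^n$ tests of $\approx$ each. Every $\mathcal E^{p,a}$ has at most $n2^{n-1}$ vertices, and a test involves at most $n^2$ different vectors of changes. In the cooperative case, a test takes one linear program per vertex. This gives the time bound in Theorem 2.

By linearity, further copies of tokens that are already present never erase a difference.

**Corollary 1.** Under the assumption of Theorem 2, let $|m|=|m'|$, let $x$ be a marking, and let $N\ge1$. Then $Nm\sim Nm'$ if and only if $m\sim m'$. Likewise, $m+Nx\sim m'+Nx$ if and only if $m+x\sim m'+x$.

## 5 Competitive Resolution of Non-determinism

Example 1.1 shows that Corollary 1 fails under competition. We now show that the failure can set in uncomputably late and change the growth exponent. We reduce from the halting problem for deterministic two-counter machines started with empty counters, which is $\Sigma^0_1$-complete [17]. We write $|M|$ for the number of instructions of a machine $M$.

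**Theorem 3.** Fix a rational $u\in(0,1]$. From a two-counter machine $M$ and an integer $k\ge1$, one can compute a component with $n=2^k+k+O(|M|)$ states, including two states $s$ and $t$. Each of its actions has either one successor, or two successors with the intervals $[0,u]$ and $[1-u,1]$. For both competitive bisimulations:

1. If $M$ halts, then $\gamma\le5$, and $Ns\sim Nt$ for all large $N$.
2. If $M$ does not halt, then $\gamma\ge2^k-1$, and $Ns\not\sim Nt$ for all $N$.

### 5.1 Blocking without communication

A *blocking net* has a finite set $P$ of places, a finite set $\Gamma$ of at least two actions, and rules $p\xrightarrow{a}p'$ with $p,p'\in P$ and $a\in\Gamma$. Each place $p$ *blocks* a set $B(p)\subseteq\Gamma$. A marking $m$ over $P$ blocks $B(m)=\bigcup_{p\in\operatorname{supp}m}B(p)$. A rule $p\xrightarrow{a}p'$ yields a step
$$m\xrightarrow{a}m-p+p'\qquad\text{if }m(p)>0\text{ and }a\notin B(m).$$

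A *net bisimulation* is a symmetric relation on markings of equal size with two properties. Related markings block the same actions, and each $a$-step of one is matched by an $a$-step of the other that leads to a related marking. The largest net bisimulation is an equivalence, denoted by $\simeq$.

We turn a blocking net into a component with $AP=\Gamma$. Its states are the places, labelled $\emptyset$; a state $z_a$ labelled $\Gamma\setminus\{a\}$ for each $a\in\Gamma$; and a state $\top$ labelled $\Gamma$. The actions are as follows.

- Every state has an action that surely leads to $\top$.
- Every $z_a$ has an action that surely stays in $z_a$.
- For each $a\in B(p)$, the place $p$ has an action that surely leads to $z_a$.
- For each rule $p\xrightarrow{a}p'$, the place $p$ has an action that leads to $p'$ with probability in $[0,u]$ and to $z_a$ with probability in $[1-u,1]$.

The markings over $P$ are exactly those labelled $\emptyset$. Every other marking lies in one of the sets $Z_a$, of markings labelled $\Gamma\setminus\{a\}$, or in the set $Z_\top$, of markings labelled $\Gamma$.

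**Proposition 3.** For each size $N$ and both competitive bisimulations, the classes of $\sim$ are the classes of $\simeq$, the sets $Z_a$, and $Z_\top$.

*Proof.* Let $R$ be the equivalence with these classes, and write $\delta$ for Dirac distributions. We first check that $R$ is a bisimulation.

All successors of a marking in $Z_\top$ are in $Z_\top$. A marking $m\in Z_a$ has all its successors in $Z_a\cup Z_\top$. Its family $h_R\mathcal F(m)$ has the singletons $\{\delta_{Z_a}\}$ and $\{\delta_{Z_\top}\}$ as members, and every member contains one of them. By (P3), all these families are equivalent.

Now let $m$ be a marking over $P$. The family $h_R\mathcal F(m)$ consists of $\{\delta_{Z_\top}\}$, the singletons $\{\delta_{Z_a}\}$ for $a\in B(m)$, and one segment for each rule $p\xrightarrow{a}p'$ with $m(p)>0$. This segment joins $\delta_{Z_a}$ to $(1-u)\delta_{Z_a}+u\delta_C$, where $C$ is the class of $m-p+p'$. By (P3), the segments with $a\in B(m)$ can be removed. What remains is the same for all markings in the $\simeq$-class of $m$. Hence $R\subseteq{\sim}$.

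Conversely, say that $m$ *forces* a set $U$ if some member of $\mathcal F(m)$ lies in $\Delta(U)$. By (P4), bisimilar markings force the same unions of $\sim$-classes. Each $Z_a$ is such a union, since it is defined by a label. For a marking $m$ over $P$, and a $\sim$-class $C$ of markings over $P$, we have:

- $a\in B(m)$ if and only if $m$ forces $Z_a$;
- if $a\notin B(m)$, then $m$ has an $a$-step into $C$ if and only if $m$ forces $Z_a\cup C$.

So $\sim$ is a net bisimulation on the markings over $P$. As $\sim$ respects labels, ${\sim}\subseteq R$. ∎

### 5.2 Token machines

A *token machine* has four piles $c_0,c_1,c_2,c_3$, finitely many instructions including a first instruction $\ell_0$, and a final location $\mathit{stop}$. An instruction $\ell$ has the form

> if pile $\mathit{src}(\ell)$ is empty, go to $\mathit{zero}(\ell)$; otherwise move one token from it to pile $\mathit{dst}(\ell)$ and go to $\mathit{next}(\ell)$.

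We require $\mathit{zero}(\ell)\ne\ell$. A configuration is a pair $(\ell,v)$, where $\ell$ is an instruction or $\mathit{stop}$ and $v$ is a multiset over the piles.

**Proposition 4.** From $M$ one can compute a token machine with $O(|M|)$ instructions such that:

1. If $M$ halts, the run from $(\ell_0,rc_0)$ is infinite for all large $r$.
2. If $M$ does not halt, the run from every configuration reaches $\mathit{stop}$.

*Proof.* The piles $c_1$ and $c_2$ hold the counters. An increment takes a token from $c_0$, and a conditional decrement returns one to $c_0$. Each simulated step is preceded by a *tick*, which moves a token from $c_0$ to $c_3$. An increment or tick that finds $c_0$ empty goes to $\mathit{stop}$. We may assume that $M$ does not begin by halting, and we let $\ell_0$ be the tick of its first instruction. Halting is replaced by three consecutive loops that empty $c_1$, $c_2$ and $c_3$ into $c_0$. The last loop exits to $\ell_0$.

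If $M$ halts after $\tau$ steps and $r\ge2\tau$, the run from $(\ell_0,rc_0)$ returns to that configuration.

Conversely, consider any infinite run. Each loop terminates. Outside the loops, $c_3$ keeps growing, while the total number of tokens is fixed. So the run passes through all three loops infinitely often. After one such pass it is at $\ell_0$ with empty counters. Its next arrival at the loops shows that $M$ halts. ∎

### 5.3 The net

In the net, one token becomes a *leader* and runs the token machine on the others. Blocking can only test for absence. So the leader can let at most one token enter a slot, but it cannot make sure that one does.

The matching of steps in a bisimulation supplies this missing test. The two markings under comparison differ in a secret bit of the leader. The leader splits this bit into two shares, and the matching step decides in which share the difference survives. This decision acts as a claim on whether the slot is full. A false claim that the slot is empty costs a token, so it can be made only finitely often.

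The *worker places* are:

- the *pool* places $p_\kappa$, one for each *colour* $\kappa\in\{0,1\}^k$, which together form pile $c_0$;
- the places $c_1,c_2,c_3,\mathit{slot},\mathit{bin}$.

Let $p_0$ be the pool place of the all-zero colour. Tokens moved to pile $c_0$ go to $p_0$.

The *locations* are $\mathit{init}$, $\mathit{stop}$, and $\ell,\ell^?,\ell^+,\ell^-$ for each instruction $\ell$. The *leader places* at $\ell^?$ are $(\ell^?,\beta_1,\beta_2)$, and those at any other location $\lambda$ are $(\lambda,\beta)$. Here $\beta,\beta_1,\beta_2\in\{0,1\}$. Tokens are called workers or leaders according to their place.

Table 1 lists the actions and rules. A leader place blocks exactly the actions whose home is not its own location; in particular it blocks all $\mathsf{elect}_i$. Worker places block as shown in the last column. Thus $B(m)$ depends neither on colours nor on bits.

*Table 1: Actions of the net.*

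| Action | Home | Rules | Blocking worker places |
|---|---|---|---|
| $\mathsf{elect}_i$, $1\le i\le k$ | none | $p_\kappa\to(\mathit{init},\kappa_i)$ | all outside the pool |
| $\mathsf{quit}$ | $\mathit{init}$ | $(\mathit{init},\beta)\to p_0$ | all outside the pool |
| $\mathsf{start}$ | $\mathit{init}$ | $(\mathit{init},\beta)\to(\ell_0,\beta)$ | all outside the pool |
| $\mathsf{zero}_\ell$ | $\ell$ | $(\ell,\beta)\to(\mathit{zero}(\ell),\beta)$ | pile $\mathit{src}(\ell)$, $\mathit{slot}$ |
| $\mathsf{take}_\ell$ | $\ell$ | any place of pile $\mathit{src}(\ell)\to\mathit{slot}$ | $\mathit{slot}$ |
| $\mathsf{split}_\ell$ | $\ell$ | $(\ell,\beta_1\oplus\beta_2)\to(\ell^?,\beta_1,\beta_2)$ | none |
| $\mathsf{yes}_\ell$ | $\ell^?$ | $(\ell^?,\beta_1,\beta_2)\to(\ell^+,\beta_1)$ | none |
| $\mathsf{no}_\ell$ | $\ell^?$ | $(\ell^?,\beta_1,\beta_2)\to(\ell^-,\beta_2)$ | none |
| $\mathsf{put}_\ell$ | $\ell^+$ | $\mathit{slot}\to\mathit{dst}(\ell)$ | none |
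| $\mathsf{next}_\ell$ | $\ell^+$ | $(\ell^+,\beta)\to(\mathit{next}(\ell),\beta)$ | $\mathit{slot}$ |
| $\mathsf{drop}_\ell$ | $\ell^-$ | $\mathit{slot}\to\mathit{bin}$ | none |
| $\mathsf{retry}_\ell$ | $\ell^-$ | $(\ell^-,\beta)\to(\ell,\beta)$ | $\mathit{slot}$ |
| $\mathsf{show}$ | $\mathit{stop}$ | $(\mathit{stop},1)\to(\mathit{stop},1)$ | none |

**Proposition 5.** If $M$ does not halt, then distinct markings supported in the pool are never related by $\simeq$.

*Proof.* Let $(\lambda,v)$ be a configuration of the token machine. Call two markings of equal size *opposed at* $(\lambda,v)$ if:

- each has exactly one leader, one on $(\lambda,0)$ and the other on $(\lambda,1)$;
- in both, the slot is empty and the pile sizes are given by $v$.

We claim that opposed markings are not related by $\simeq$. We use lexicographic induction, first on the number of tokens in $v$ and then on the length of the run from $(\lambda,v)$. This length is finite by Proposition 4.

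If $\lambda=\mathit{stop}$, only one of the markings has a $\mathsf{show}$-step. So let $\lambda=\ell$ be an instruction, and suppose that the markings are related. If pile $\mathit{src}(\ell)$ is empty, then $\mathsf{zero}_\ell$ leads to related markings opposed at the next configuration.

Otherwise, perform $\mathsf{take}_\ell$ and $\mathsf{split}_\ell$ in one marking and match these steps in the other. The two pairs of shares have different parity, so they differ in exactly one position.

- If the first shares differ, then $\mathsf{yes}_\ell,\mathsf{put}_\ell,\mathsf{next}_\ell$ lead to related markings opposed at the next configuration.
- If the second shares differ, then $\mathsf{no}_\ell,\mathsf{drop}_\ell,\mathsf{retry}_\ell$ lead to related markings opposed at a configuration with fewer tokens.

Each case contradicts the induction hypothesis, which proves the claim.

Now let $m\simeq m'$ be supported in the pool, let $m(p_\kappa)>0$, and let $1\le i\le k$. Apply $\mathsf{elect}_i$ to a token on $p_\kappa$. The matching step of $m'$ uses a token of some colour $\kappa'$. We must have $\kappa'_i=\kappa_i$, since otherwise $\mathsf{start}$ would lead to related opposed markings. Applying $\mathsf{quit}$ instead gives
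$$m-p_\kappa+p_0\ \simeq\ m'-p_{\kappa'}+p_0.\tag{3}$$

Let $e_i(m)$ count the tokens whose colour has $i$-th bit $1$. Applying (3) to these tokens one after another shows $e_i(m)\le e_i(m')$. By symmetry, every $e_i$ is invariant under $\simeq$ on pool markings. Comparing all the $e_i$ before and after (3) then gives $\kappa'=\kappa$.

So the tokens of non-zero colour can be recoloured one at a time, in step on both sides, until neither side has any. Hence $m=m'$. ∎

For a marking $m$, let $\hat m$ be obtained by moving all its pool tokens to $p_0$.

**Proposition 6.** If $M$ halts and $N$ is large, then $m\simeq\hat m$ for all markings $m$ of size $N$.

*Proof.* By Proposition 4, the run from $(\ell_0,(N-1)c_0)$ is infinite for large $N$. We identify $c_0$ with $p_0$. For a configuration $(\ell,v)$ on this run whose pile $\mathit{src}(\ell)$ is non-empty, put
$$v^\circ=v-\mathit{src}(\ell)+\mathit{slot},\qquad v'=v-\mathit{src}(\ell)+\mathit{dst}(\ell).$$

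Let $x\neq x'$ be leader places at the same location, and let $w$ be a multiset of workers. We call $w+x$ and $w+x'$ *twins* in the following cases, where $(\ell,v)$ ranges over the run.

| Location | Workers $w$ | Further condition |
|---|---|---|
| $\mathit{init}$ | $(N-1)p_0$ | |
| $\ell$ | $v$ or $v^\circ$ | |
| $\ell^?$ | $v^\circ$ | only the first shares differ |
| $\ell^?$ | $v$ | only the second shares differ |
| $\ell^+$ | $v^\circ$ or $v'$ | |
| $\ell^-$ | $v$ | |

Every step of one twin can be matched by the other so that the results are equal or twins.

- At $\mathit{init}$, the action $\mathsf{quit}$ gives equal markings, and $\mathsf{start}$ gives twins at $\ell_0$.
- At $\ell$, the actions $\mathsf{zero}_\ell$ and $\mathsf{take}_\ell$ are possible only if $w=v$. The first leads to the next configuration of the run, which is not at $\mathit{stop}$. The second leads to $w=v^\circ$. A $\mathsf{split}_\ell$-step is matched by flipping the first share if $w=v^\circ$, and the second share if $w=v$.
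- At $\ell^?$, one of $\mathsf{yes}_\ell$ and $\mathsf{no}_\ell$ gives equal markings. The other gives twins at $\ell^+$ with $w=v^\circ$, or at $\ell^-$ with $w=v$.
- At $\ell^+$ with $w=v^\circ$, only $\mathsf{put}_\ell$ is possible, and it leads to $w=v'$. With $w=v'$, only $\mathsf{next}_\ell$ is possible, and it leads to the next configuration of the run.
- At $\ell^-$ the slot is empty. So only $\mathsf{retry}_\ell$ is possible, and it leads back to $(\ell,v)$.

Relate $m$ and $m'$ if $\hat m$ and $\hat m'$ are equal or twins. Related markings block the same actions. Actions other than $\mathsf{elect}_i$ ignore colours, so their steps can be matched as above. An $\mathsf{elect}_i$-step requires $\hat m=\hat m'=Np_0$. Any token of $m'$ can match it, and up to colours the results are equal or twins at $\mathit{init}$. The relation is therefore a net bisimulation. ∎

**Proposition 7.** If $M$ halts, then $\simeq$ has $O(N^5)$ classes of markings of size $N$.

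*Proof.* By Proposition 6, it suffices to consider markings with $m=\hat m$. These use six worker places, so $O(N^5)$ of them have at most one leader.

Now consider those with at least two leaders. Call a marking *frozen* if it blocks all of $\Gamma$. The frozen markings form one class. A marking with leaders at two different locations is frozen. If all leaders are at $\mathit{init}$, the marking is frozen unless all workers are on $p_0$, which leaves $O(N^2)$ markings.

In the remaining markings, all leaders are at one location other than $\mathit{init}$. A $\mathsf{show}$-step changes nothing. Any other step of a leader takes it to a different location and freezes the marking. No token ever leaves the bin.

Relate two such markings if they have the same support and the same numbers of tokens on $p_0,c_1,c_2,c_3$ and $\mathit{slot}$. Steps of workers preserve this relation. Together with all pairs of frozen markings, it is thus a net bisimulation. It has $O(N^5)$ classes. ∎

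*Proof of Theorem 3.* Take the component of Section 5.1 for the net of Table 1. The net has $2^k+O(|M|)$ places and $k+O(|M|)$ actions, which gives the number of states. Let $t=p_0$, and let $s$ be any other pool place. By Proposition 3, $q(N)$ is the number of $\simeq$-classes of size $N$ plus $|\Gamma|+1$.

If $M$ halts, Propositions 6 and 7 give item 1. If it does not, Proposition 5 gives $Ns\not\sim Nt$ and
$$q(N)\ge\binom{N+2^k-1}{2^k-1},$$
which is item 2. ∎

### 5.4 Consequences

**Corollary 2.** The following hold for both competitive bisimulations, already for components of the form in Theorem 3.

1. For every fixed $c\ge5$, deciding whether $\gamma\le c$ is $\Sigma_1^0$-complete.
2. No algorithm separates the components with $\gamma\le5$ from those with $\gamma\ge n-O(\log n)$.
3. Given states $s$ and $t$, deciding whether $Ns\sim Nt$ for some $N$ is $\Sigma_1^0$-complete.
4. No algorithm computes a threshold beyond which $q$ is a polynomial.

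*Proof.* For item 1, choose $k$ with $2^k-1>c$. Membership in $\Sigma^0_1$ is part of Theorem 1. For item 2, choose $k=|M|+3$, so that $2^k-1=n-O(\log n)$. In item 3, hardness is immediate, and membership follows by trying every $N$. For item 4, such a threshold would let us interpolate the polynomial from $n$ values of $q$ and so compute $\gamma$. ∎

The gap cannot be avoided by using a coarser reduction that still preserves PCTL. In the semantics of [7], a state forces the set defined by $\varphi$ exactly when it satisfies $\mathsf P_{\ge1}(\mathsf X\varphi)$ under $(\exists\sigma\forall)$, or $\neg\mathsf P_{<1}(\mathsf X\varphi)$ under $(\exists\pi\forall)$. In a finite model, every union of classes of logical equivalence is definable. The second half of the proof of Proposition 3 therefore applies to PCTL equivalence as well. In our networks, any two non-bisimilar states are separated by a formula.

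## 6 Conclusion

We have studied how the quotient of $N$ interleaved copies of an IMDP grows. For the cooperative bisimulation, the algorithms of [7] can be improved to handle all $N$ at once. For the competitive bisimulations they cannot, and even the growth exponent admits no useful computable estimate. The hard instances lie next to computable ones: Theorem 2 applies as soon as the branching is reduced from two to one, or the interval $[0,u]$ is replaced by $[\varepsilon,u]$ with $\varepsilon>0$.

Three questions remain open. First, we do not claim that the constant $5$ is optimal. In particular, we do not know whether boundedness of the competitive quotients is decidable. Second, the numbers of actions and atomic propositions in our components grow with the machine, and it would be interesting to bound them. Third, we have not determined the exact complexity of computing the cooperative exponent.
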